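# Semidifferentiability of the Optimal Value in Fully Convex Control: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that the optimal value of a fully convex problem of Bolza is locally Lipschitz continuous and semidifferentiable in the time horizon and the parameters of the terminal cost, with a minimax formula for the semiderivative. His hypotheses are growth conditions on an autonomous Lagrangian, a coercive initial cost, and a finite terminal cost that is smooth in the parameters. A short proof is given under the same hypotheses, without Hamilton–Jacobi theory. It rests on one a priori estimate and on the saddle point property of the Hamiltonian action over a fixed time interval. The accompanying results on duality, subgradients and smoothness are recovered as well.

**Key words:** Bolza problems, Convex analysis, Hamiltonian inclusions, Optimal control, Saddle points, Semidifferentiability, Value functions

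## 1. Introduction

Control problems with linear dynamics, convex costs and convex constraints can be written as problems of Bolza in which the constraints appear as infinite penalties. Rockafellar [13] studied the following family of such problems, indexed by $q=(\pi,\tau)\in\Omega:=O\times(0,\infty)$, where $O\subset\mathbb R^d$ is open:

$$\mathcal P(q)\qquad \text{minimize }\ g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt+h(q,x(\tau)).$$

The unknown is an *arc*, meaning an absolutely continuous function with values in $\mathbb R^n$. The question is how the value $p(q):=\inf\mathcal P(q)$ varies with $q$. We write $h_q=h(q,\cdot)$ and work throughout under the hypotheses of [13].

**Basic Assumptions (A).**

(A0) *$g:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex.*

(A1) *$L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is proper, lsc and jointly convex.*

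(A2) *For some $\rho$, the sets $F(x)=\{v\mid L(x,v)<\infty\}$ are all nonempty and satisfy $\operatorname{dist}(0,F(x))\le\rho(1+|x|)$.*

(A3) *$L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$ everywhere, where $\alpha,\beta$ are constants and $\theta$ is proper and nondecreasing on $[0,\infty)$, with $\theta(t)/t\to\infty$ as $t\to\infty$.*

(A4) *Each $h_q$ is finite and convex on $\mathbb R^n$.*

(A5) *$g(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.*

(A6) *$h$ is differentiable in $q$, and $\nabla_qh$ is continuous on $\Omega\times\mathbb R^n$.*

By (A3), the integral in $\mathcal P(q)$ is well defined in $(-\infty,\infty]$. By (A0) and (A5), the conjugate $g^*$ is finite. By (A4), (A6) and the mean value theorem, $h$ is jointly continuous.

The results are expressed through the Hamiltonian

$$H(x,y):=\sup_v\{v\cdot y-L(x,v)\}$$

and the convex function

$$V_\tau(\xi):=\inf\Big\{g(x(0))+\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(\tau)=\xi\Big\}.$$

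Clearly $p(q)=\inf(V_\tau+h_q)$. The solution sets of this finite-dimensional problem and of its Fenchel dual are

$$X(q):=\operatorname*{argmin}_\xi\{V_\tau(\xi)+h_q(\xi)\},\qquad Y(q):=\operatorname*{argmax}_\eta\{-V_\tau^*(\eta)-h_q^*(-\eta)\}.\tag{1}$$

Put

$$G(q,\xi,\eta):=\nabla_qh(q,\xi)-(0,H(\xi,\eta))\in\mathbb R^d\times\mathbb R.$$

The function $p$ is *semidifferentiable* at $q$ if the quotients $[p(q+\epsilon q')-p(q)]/\epsilon$ converge as $\epsilon\searrow0$, uniformly for $q'$ in bounded sets, to a finite limit $dp(q)(q')$. The main theorem of [13], its Theorem 3, asserts that this holds at every $q\in\Omega$, and that $dp(q)(q')$ is the saddle value of $G(q,\xi,\eta)\cdot q'$ over $X(q)\times Y(q)$. It is Theorem 2 below. The other three theorems of [13] are contained in our Theorems 1–3.

The proof in [13], which is the only earlier one we know, builds on the Hamilton–Jacobi theory of Rockafellar and Wolenski. From [15] it takes the coercivity and epi-continuity of $V_\tau$, the subgradient Hamilton–Jacobi equation and the global method of characteristics. From [16] it takes the dualizing kernel, with its envelope formula, its subgradients and its semidifferentiability. These are combined by nonsmooth calculus and Gol'shtein's theorem [14, 11.53]. In particular, differentiability in time is imported from the theory of the kernel.

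None of those results is used here. After time is rescaled to $[0,1]$, the horizon enters the action $\int_0^1[y\cdot\dot x-\tau H(x,y)]\,ds$ only as a coefficient of a finite continuous function. Two saddle point inequalities then trap each increment of $p$ between explicit quantities. What remains is to show that saddle points exist and have convergent subsequences. A single estimate, Proposition 2, yields both facts.

Several ingredients are known, although we prove them in the form needed. Hamiltonian inclusions for convex problems, their role as optimality conditions and the conservation of $H$ are due to Rockafellar [10, 11]. Existence was obtained by duality in [12] and [15], and Proposition 1 is a version of part of [15, Theorem 2.3]. Our existence argument instead combines the fixed point method for differential inclusions [7] with Schaefer's retraction device [17]. The term $x\cdot y$ in our estimate is suggested by the preservation of monotonicity along Hamiltonian trajectories [11]. Time rescaling is classical. Comparing saddle points at two parameter values is the usual argument for theorems of Gol'shtein's type; see [2, 8], and [3] for Lagrangians of control problems. The contribution here is the estimate and the short route that it opens through these ideas. For recent discrete-time developments in fully convex control, see [1, 4].

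Besides elementary real and convex analysis [9], we use three general facts.

* A finite concave-convex function on $\mathbb R^n\times\mathbb R^n$ is locally Lipschitz continuous [9, Theorem 35.1].
* A mapping from $[0,1]$ to nonempty subsets of $\mathbb R^n$ with closed graph has a measurable selection [14, 14.6].
* If $D$ is a nonempty compact convex subset of a Banach space, a mapping from $D$ to nonempty convex subsets of $D$ with closed graph has a fixed point (Kakutani–Fan–Glicksberg [5, 6]).

We also recall a direct consequence of the subgradient inequality. If a finite function is jointly continuous and is convex in one vector argument, then its subdifferential in that argument has nonempty convex values, has closed graph, and is bounded on compact sets.

## 2. Main Developments

We begin by converting (A2) and (A3) into a symmetric pair of bounds.

**Proposition 1** (growth of the Hamiltonian). *The function $H$ is finite, concave in $x$ and convex in $y$, hence locally Lipschitz continuous. There are a constant $c\ge0$ and a nondecreasing function $\varphi:[1,\infty)\to[0,\infty)$ such that, for all $x,y$, all $r\ge1$ and all $|w|\le r$,*

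$$H(x,w)\le cr|x|+\varphi(r),\qquad -H(w,y)\le cr|y|+\varphi(r).\tag{2}$$

*Proof.* We may take $\alpha,\beta\ge0$. With $t=\max\{0,|v|-\alpha|x|\}$ we have $|v|\le\alpha|x|+t$, so (A3) gives

$$H(x,w)\le(\alpha+\beta)r|x|+\sup_{t\ge0}\{rt-\theta(t)\}.$$

The supremum is finite and nondecreasing in $r$.

Next let $m=\lceil r\rceil\le2r$. At each vertex $z_i$ of the cube $[-m,m]^n$, fix $v_i\in F(z_i)$ with $|v_i|\le1+\rho(1+m\sqrt n)$. Write $w$ as a convex combination of the $z_i$, and let $v$ be the same combination of the $v_i$. Then

$$-H(w,y)\le L(w,v)-v\cdot y\le\max_iL(z_i,v_i)+(1+\rho+2\rho\sqrt n)\,r|y|.$$

The maximum is finite and depends only on $m$. This proves (2), and with it the finiteness of $H$. Finally, $H(x,\cdot)$ is convex as a supremum of affine functions, and $-H(\cdot,y)$ is convex as the infimum over $v$ of a jointly convex function. □

From now on, arcs are defined on $[0,1]$. Call a pair $(x,y)$ of Lipschitz arcs an *extremal* for $q$ if

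$$\begin{aligned}&\dot x\in\tau\,\partial_yH(x,y)\ \text{ a.e.},&\qquad& x(0)\in\partial g^*(y(0)),\\ &\dot y\in\tau\,\partial_x[-H](x,y)\ \text{ a.e.},&& -y(1)\in\partial h_q(x(1)).\end{aligned}\tag{3}$$

The condition at $0$ is equivalent to $y(0)\in\partial g(x(0))$, so $g(x(0))$ is finite. Let $S(q)$ be the set of extremals.

Let $\mathcal C$ be the space of continuous functions $u=(x,y):[0,1]\to\mathbb R^{2n}$ with the supremum norm. For $u\in\mathcal C$, let $T_q(u)$ consist of the Lipschitz pairs $(\tilde x,\tilde y)$ satisfying

$$\begin{aligned}&\dot{\tilde x}\in\tau\,\partial_yH(x,y)\ \text{ a.e.},&\qquad& \tilde x(0)\in\partial g^*(y(0)),\\ &\dot{\tilde y}\in\tau\,\partial_x[-H](x,y)\ \text{ a.e.},&& -\tilde y(1)\in\partial h_q(x(1)).\end{aligned}\tag{4}$$

The extremals are the fixed points of $T_q$. The following estimate is the central step.

**Proposition 2** (a priori bound). *For each compact $Q\subset\Omega$ there is an $M$ such that $\|u\|\le M$ whenever $u\in\lambda T_q(u)$ with $q\in Q$ and $0<\lambda\le1$.*

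*Proof.* Using subgradients at the origin, choose $R\ge1$ so that $g^*$ and all the $h_q$, $q\in Q$, are bounded below by $-R(1+|\cdot|)$. Let $k=2c\max\{\tau\mid(\pi,\tau)\in Q\}$. For $u=(x,y)\in\lambda T_q(u)$, set

$$a(s)=Re^{k(1-s)},\qquad b(s)=Re^{ks},\qquad \Phi=a|x|-b|y|-x\cdot y.$$

The function $\Phi$ is Lipschitz continuous. Below, $C$ is a sufficiently large positive constant depending only on $Q$ and the data.

Adding the subgradient inequalities for $\dot x$ and $\dot y$ cancels $H(x,y)$. Thus, at almost every $s$ and for all $w,z\in\mathbb R^n$,

$$\dot x\cdot(w-y)+\dot y\cdot(z-x)\le\lambda\tau\,[H(x,w)-H(z,y)].$$

Maximize over $|w|\le2a(s)$ and $|z|\le2b(s)$, using (2):

$$2a|\dot x|+2b|\dot y|-\frac{d}{ds}(x\cdot y)\le k\,(a|x|+b|y|)+C.$$

Since $\dot a=-ka$ and $\dot b=kb$, it follows that

$$\dot\Phi+a|\dot x|+b|\dot y|\le C\quad\text{a.e.}\tag{5}$$

For $|w|\le2Re^k$, the endpoint conditions give

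$$\begin{aligned}x(0)\cdot(w-y(0))&\le\lambda\,[g^*(w)-g^*(y(0))]\le C+R|y(0)|,\\ -y(1)\cdot(w-x(1))&\le\lambda\,[h_q(w)-h_q(x(1))]\le C+R|x(1)|.\end{aligned}$$

Maximize over $w$ again. Since $a(0)=b(1)=Re^k$ and $a(1)=b(0)=R$, the result is

$$\Phi(0)+a(0)|x(0)|\le C,\qquad -\Phi(1)+b(1)|y(1)|\le C.\tag{6}$$

Integrate (5) and add both inequalities in (6). The terms in $\Phi$ cancel, and $a,b\ge1$, so

$$|x(0)|+|y(1)|+\int_0^1(|\dot x|+|\dot y|)\,ds\le3C.$$

Hence $M=3C$ will do. □

**Proposition 3** (existence and compactness of extremals).

(a) *$S(q)$ is nonempty for every $q\in\Omega$.*

(b) *If $q^\nu\to q$ in $\Omega$ and $u^\nu\in S(q^\nu)$, then a subsequence of $u^\nu$ converges uniformly to an element of $S(q)$.*

*Proof.* Each set $T_q(u)$ is convex. It is nonempty, as one sees by integrating measurable selections of the bounded right sides in (4). When $q$ ranges over a compact set and $u$ over a bounded set, the members of $T_q(u)$ have a common bound and a common Lipschitz constant. By the Arzelà–Ascoli theorem, they then lie in one compact convex subset of $\mathcal C$, consisting of Lipschitz pairs.

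The mapping $(q,u)\mapsto T_q(u)$ also has closed graph. Indeed, for Lipschitz $\tilde x$, the first differential inclusion in (4) is equivalent to

$$(\tilde x(s_2)-\tilde x(s_1))\cdot w\le\tau\int_{s_1}^{s_2}[H(x,y+w)-H(x,y)]\,ds\quad\text{for all } s_1<s_2,\ w\in\mathbb R^n.$$

(Integrate for one implication and differentiate for the other.) This condition passes to uniform limits. The second differential inclusion is treated in the same way, and the endpoint conditions pass to limits because $g^*$ and $h$ are continuous.

Part (b) now follows, since the $u^\nu\in T_{q^\nu}(u^\nu)$ are bounded by Proposition 2.

For (a), take $M$ from Proposition 2 with $Q=\{q\}$. Let $P$ be the radial retraction of $\mathcal C$ onto the closed ball $B$ of radius $M+1$ about $0$, and let $D$ be a compact convex set containing $T_q(B)$. The fixed point theorem, applied to $T_q\circ P$ on $D$, gives $\tilde u\in T_q(P\tilde u)$. Write $u=P\tilde u=\lambda\tilde u$ with $0<\lambda\le1$. Then $u\in\lambda T_q(u)$, so $\|u\|\le M$. Thus $P\tilde u$ is interior to $B$, which forces $u=\tilde u\in S(q)$. □

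To relate extremals to $\mathcal P(q)$, substitute $t=\tau s$. Then $p(q)$ is the infimum over all arcs $z$ of

$$I_q(z):=g(z(0))+\int_0^1\tau L(z,\dot z/\tau)\,ds+h_q(z(1)).$$

For arcs $z$ and $w$, define the action

$$J_q(z,w):=g(z(0))+\int_0^1[w\cdot\dot z-\tau H(z,w)]\,ds+h_q(z(1)).$$

Fenchel's inequality gives $J_q(z,w)\le I_q(z)$. Each $L(\xi,\cdot)$ is proper, lsc and convex, so when $g(z(0))$ is finite,

$$J_q(z,w)=I_q(z)\iff\dot z\in\tau\,\partial_yH(z,w)\ \text{ a.e.}\tag{7}$$

**Proposition 4** (saddle points and conservation). *Let $(x,y)\in S(q)$.*

(a) *The arc $x$ minimizes $I_q$, the value $p(q)$ is finite, and*

$$J_q(x,w)\le p(q)\le J_q(z,y)\quad\text{for all arcs } z,w.\tag{8}$$

(b) *If $z$ is any minimizer of $I_q$, then $(z,y)\in S(q)$.*

(c) *$H(x(s),y(s))$ is constant on $[0,1]$.*

*Proof.* Part (a). Integration by parts gives

$$\begin{aligned}J_q(z,y)-J_q(x,y)={}&\big[g(z(0))-g(x(0))-y(0)\cdot(z(0)-x(0))\big]\\&+\big[h_q(z(1))-h_q(x(1))+y(1)\cdot(z(1)-x(1))\big]\\&+\int_0^1\big[\tau H(x,y)-\tau H(z,y)-\dot y\cdot(z-x)\big]\,ds.\end{aligned}$$

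Each bracket is nonnegative by (3). Together with (7), this yields

$$J_q(x,w)\le I_q(x)=J_q(x,y)\le J_q(z,y)\le I_q(z).\tag{9}$$

Since $J_q(x,y)$ is finite, (a) follows.

Part (b). If $z$ is a minimizer, the last two inequalities in (9) are equalities. By (7), $\dot z\in\tau\partial_yH(z,y)$ a.e., and in particular $z$ is Lipschitz. The three brackets vanish as well, the third almost everywhere. A subgradient of a convex function at one point is also a subgradient at any point where its subgradient inequality is an equality. This gives the other three conditions in (3) for $(z,y)$.

Part (c). The function $E(s)=\tau H(x(s),y(s))$ is Lipschitz continuous. Whenever the differential inclusions in (3) hold at $s$ and $t$,

$$\begin{aligned}\tau H(x(s),y(t))-E(s)&\ge\dot x(s)\cdot(y(t)-y(s)),\\ E(t)-\tau H(x(s),y(t))&\ge-\dot y(t)\cdot(x(t)-x(s)).\end{aligned}$$

Add these, put $t=s+\delta$, and divide by $\delta$. On compact subintervals of $(0,1)$, the difference quotients converge boundedly almost everywhere as $\delta\to0$, and $\dot y(\cdot+\delta)\to\dot y$ in $L^1$. So in $L^1$ the left side tends to $\dot E$, and the right side to $\dot x\cdot\dot y-\dot y\cdot\dot x=0$. Positive $\delta$ gives $\dot E\ge0$ and negative $\delta$ gives $\dot E\le0$. □

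Any finite convex function, regarded as independent of $q$, satisfies (A4) and (A6). Propositions 3 and 4 therefore hold with such a function as the terminal cost. Using a linear cost and a quadratic one, we can identify the endpoints of extremals.

**Theorem 1** (duality and endpoints). *Under* (A), *for every $q\in\Omega$ both problems in* (1) *have the finite optimal value $p(q)$, and the sets $X(q)$ and $Y(q)$ are nonempty, convex and compact. Moreover, the following are equivalent:*

(i) *$(\xi,\eta)\in X(q)\times Y(q)$;*

(ii) *$\eta\in\partial V_\tau(\xi)$ and $-\eta\in\partial h_q(\xi)$;*

(iii) *$(\xi,\eta)=(x(1),y(1))$ for some $(x,y)\in S(q)$.*

*Proof.* Assume (iii). Then $-\eta\in\partial h_q(\xi)$, and $(x,y)$ is also an extremal for the terminal cost $\zeta\mapsto-\eta\cdot\zeta$. By Proposition 4(a), $x$ is optimal for that cost, with finite value. Hence $V_\tau(\zeta)-\eta\cdot\zeta$ has a finite minimum at $\zeta=\xi$, which proves (ii). Since extremals exist, this also shows that $V_\tau$ is proper and that (ii) has a solution.

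Assume (ii), and take an extremal $(x,y)$ for the terminal cost $f(\zeta)=|\zeta-\xi|^2-\eta\cdot\zeta$. The only minimizer of $V_\tau+f$ is $\xi$, so $x(1)=\xi$ by Proposition 4(a). Then $y(1)=-\nabla f(\xi)=\eta$. Because $-\eta\in\partial h_q(\xi)$, the pair belongs to $S(q)$, which proves (iii).

The primal objective in (1) at $\xi$, minus the dual objective at $\eta$, equals

$$[V_\tau(\xi)+V_\tau^*(\eta)-\xi\cdot\eta]+[h_q(\xi)+h_q^*(-\eta)+\xi\cdot\eta].$$

This is nonnegative and vanishes exactly when (ii) holds. As (ii) has a solution, the optimal values agree and (i) is equivalent to (ii). The solution sets are convex because the primal objective is convex and the dual objective is concave. They are compact by (iii) and Proposition 3(b). □

The main theorem now comes from writing (8) at two values of the parameter.

**Theorem 2** (Lipschitz continuity and semidifferentiability). *Under* (A), *the function $p$ is locally Lipschitz continuous and semidifferentiable on $\Omega$. For every $q\in\Omega$ and $q'=(\pi',\tau')\in\mathbb R^d\times\mathbb R$,*

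$$\begin{aligned}dp(q)(q')&=\min_{\xi\in X(q)}\ \max_{\eta\in Y(q)}\ \{\nabla_qh(q,\xi)\cdot q'-\tau'H(\xi,\eta)\}\\&=\max_{\eta\in Y(q)}\ \min_{\xi\in X(q)}\ \{\nabla_qh(q,\xi)\cdot q'-\tau'H(\xi,\eta)\}.\end{aligned}\tag{10}$$

*Proof.* Let $(x,y)\in S(q)$ and $(\tilde x,\tilde y)\in S(\tilde q)$, where $\tilde q=(\tilde\pi,\tilde\tau)$. By (8),

$$(J_{\tilde q}-J_q)(\tilde x,y)\ \le\ p(\tilde q)-p(q)\ \le\ (J_{\tilde q}-J_q)(x,\tilde y).\tag{11}$$

All terms are finite, and the outer ones are given by

$$(J_{\tilde q}-J_q)(z,w)=h(\tilde q,z(1))-h(q,z(1))-(\tilde\tau-\tau)\int_0^1H(z,w)\,ds.\tag{12}$$

For $q,\tilde q$ in a closed ball contained in $\Omega$, the four arcs are uniformly bounded by Proposition 2. By (A6) and the continuity of $H$, both outer terms in (11) are then bounded in absolute value by a fixed multiple of $|\tilde q-q|$. Thus $p$ is locally Lipschitz continuous.

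Fix $q$ and $q'$. Let $\ell$ be any cluster value of the bounded quotients $[p(q+\epsilon q')-p(q)]/\epsilon$, obtained along a sequence $\epsilon^\nu\searrow0$. Choose $(x^\nu,y^\nu)\in S(q+\epsilon^\nu q')$. By Proposition 3(b), we may assume that these pairs converge uniformly to some $(\bar x,\bar y)\in S(q)$. Its endpoint $(\bar\xi,\bar\eta)=(\bar x(1),\bar y(1))$ lies in $X(q)\times Y(q)$.

Let $(\xi,\eta)\in X(q)\times Y(q)$ be arbitrary, and use Theorem 1 to choose $(x,y)\in S(q)$ ending there. Apply (11) to $(x,y)$ and $(x^\nu,y^\nu)$, divide by $\epsilon^\nu$, and pass to the limit using (12), (A6) and the mean value theorem:

$$\nabla_qh(q,\bar\xi)\cdot q'-\tau'\int_0^1H(\bar x,y)\,ds\ \le\ \ell\ \le\ \nabla_qh(q,\xi)\cdot q'-\tau'\int_0^1H(x,\bar y)\,ds.$$

By Proposition 4(a) and (b), the mixed pairs $(\bar x,y)$ and $(x,\bar y)$ are extremals. By Proposition 4(c), the two integrals therefore equal $H(\bar\xi,\eta)$ and $H(\xi,\bar\eta)$. Hence

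$$G(q,\bar\xi,\eta)\cdot q'\le\ell\le G(q,\xi,\bar\eta)\cdot q'\quad\text{for all }(\xi,\eta)\in X(q)\times Y(q).$$

For the two expressions in (10), whose extrema are attained by compactness and continuity, this gives $\min\max\le\ell\le\max\min$. Since $\max\min\le\min\max$ always holds, both equal $\ell$.

As $\ell$ was an arbitrary cluster value, the quotients converge to (10). On any bounded set of directions $q'$ they have a common Lipschitz constant for small $\epsilon$, so the convergence is uniform there. □

The remaining conclusions of [13] follow from (10). Because $p$ is semidifferentiable, its *regular subgradients* at $q$ are the vectors $\gamma$ with $\gamma\cdot q'\le dp(q)(q')$ for all $q'$. Because $p$ is continuous, its general subgradient set $\partial p(q)$ consists of all limits of regular subgradients at points $q^\nu\to q$; see [14, 8.3 and 8.4].

**Theorem 3** (subgradients and smoothness). *Under* (A), *for every $q\in\Omega$,*

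$$\partial p(q)\subset\{G(q,\xi,\eta)\mid\xi\in X(q),\ \eta\in Y(q)\}.\tag{13}$$

*If in addition every $h_q$ is strictly convex and differentiable, then $X(q)\times Y(q)$ consists of a single point $(\xi(q),\eta(q))$, and $p$ is continuously differentiable with $\nabla p(q)=G(q,\xi(q),\eta(q))$.*

*Proof.* Let $\gamma$ be a regular subgradient at $q$, and fix any $\xi\in X(q)$. The set $\Gamma=\{G(q,\xi,\eta)\mid\eta\in Y(q)\}$ is a compact segment, since $Y(q)$ is compact and connected and only the last coordinate of $G$ depends on $\eta$. By (10), $\gamma\cdot q'\le\max_{\gamma'\in\Gamma}\gamma'\cdot q'$ for all $q'$, so $\gamma\in\Gamma$.

By Theorem 1 and Proposition 3(b), if $q^\nu\to q$, then any sequence of points of $X(q^\nu)\times Y(q^\nu)$ has a subsequence converging to a point of $X(q)\times Y(q)$. Since $G$ is continuous, (13) follows by taking limits.

Under the additional hypothesis, strict convexity makes $\xi(q)$ unique, and Theorem 1(ii) gives $\eta(q)=-\nabla h_q(\xi(q))$. The semiderivative (10) is then linear in $q'$, so $p$ is differentiable with the stated gradient. The subsequence property just noted makes $(\xi(q),\eta(q))$ continuous in $q$, and hence $\nabla p$ is continuous. □

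**Corollary** (smoothness of Moreau envelopes). *Under* (A0)–(A3) *and* (A5), *the function*

$$(\mu,\zeta,\tau)\mapsto\min_\xi\Big\{V_\tau(\xi)+\frac1{2\mu}|\xi-\zeta|^2\Big\}$$

*is continuously differentiable on $(0,\infty)\times\mathbb R^n\times(0,\infty)$.*

*Proof.* With parameter $\pi=(\mu,\zeta)$, the quadratic term satisfies (A4), (A6) and the additional hypothesis of Theorem 3. □
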